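\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[2]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\Zspace}{\mathsf{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}

\title{Stationary Edgeworth Expansions of Every Order\\ for Constant-Stepsize SGD}
\author{Claude}
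\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scaled invariant law of SGD with constant stepsize $\alpha$ and Markovian noise is known to lie within $O(\sqrt\alpha)$ of a Gaussian law in $W_1$ and $W_2$. We expand this law to every order. With $s$ polynomial corrections to the Gaussian density, the error is $O(\alpha^{(s+1)/2})$ in each Wasserstein distance $W_p$, $p<\infty$, and uniformly over convex sets. This order is optimal for every $s$. The noise comes from a uniformly ergodic chain and may be multiplicative. It may also take finitely many values, because no Cram\'er or non-lattice condition is needed. The expansion yields the exact asymptotic constant of the Gaussian approximation in each of these distances. The proof constructs an almost invariant density and follows its defect along the recursion.
\end{abstract}

\section{Introduction}
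With a fixed stepsize, stochastic gradient descent (SGD) settles into a stationary regime, and its long-run error is described by a probability law. We study this law for the recursion
\begin{equation}
X_{k+1}=X_k-\alpha G(X_k,Z_k),\qquad k\ge0,
\label{eq:sgd}
\end{equation}
in $\R^d$, where $(Z_k)$ is an exogenous Markov chain with invariant distribution $\pi$. SGD with additive noise is the case $G(x,z)=\nabla f(x)-\xi(z)$. The form \eqref{eq:sgd} also covers sampled gradients and linear stochastic approximation.

Let $x_\star$ be the zero of the mean field $g=\int G(\cdot,z)\pi(\dd z)$, and put $H=Dg(x_\star)$ and $\xi(z)=-G(x_\star,z)$. Write $\xi_k=\xi(Z_k)$ for a two-sided stationary chain. As $\alpha\downarrow0$, the stationary law $\mu_\alpha$ of $(X_k-x_\star)/\sqrt\alpha$ tends to $\gamma=\cN(0,\Sigma)$, where
\begin{equation}
H\Sigma+\Sigma H^\top=\Sigma_M,
\qquad
\Sigma_M=\sum_{k\in\mathbb Z}\E[\xi_0\xi_k^\top].
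\label{eq:lyapunov}
\end{equation}

\paragraph{Main contribution.}
For additive noise, Seo \cite{Seo} proved $W_1(\mu_\alpha,\gamma)=O(\sqrt\alpha)$, removing a logarithm from the bound of Wang et al.\ \cite{Wang}, and gave an example attaining this order. Zhang and Xie \cite{ZXsteady} obtained the same order in $W_2$ with multiplicative noise. These results give the size of $\mu_\alpha-\gamma$. We identify the difference itself, to any order that the smoothness of $G$ allows:
\[
\mu_\alpha=\bigl(1+\alpha^{1/2}q_1+\dots+\alpha^{s/2}q_s\bigr)\gamma+O(\alpha^{(s+1)/2}).
\]
The $q_j$ are computable polynomials, and the error is controlled in every $W_p$ and uniformly over convex sets (Theorem~\ref{thm:main}). The case $s=0$ needs nothing beyond the hypotheses of \cite{Seo}. Each further term costs one derivative of $G$ near $x_\star$ and no further assumption on the chain. We then compute $\lim\alpha^{-1/2}W_p(\mu_\alpha,\gamma)$, characterize when it vanishes, and show that the remainder has optimal order for every $s$ (Theorem~\ref{thm:exact}).

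\paragraph{Proof architecture.}
For a normalized sum of $n$ lattice variables, atoms of size $n^{-1/2}$ rule out a smooth expansion of the distribution function. The recursion \eqref{eq:sgd} differs in that it forgets its initial condition, which we are therefore free to choose with a density. Poisson equations for the time-reversed chain give a joint density of iterate and noise state that one update changes by only $O(\alpha^{1+(s+1)/2})$. Started from this density, the law barely moves in total variation during $O(\alpha^{-1}\log(1/\alpha))$ updates. In the same time, contraction brings it within any prescribed power of $\alpha$ of $\mu_\alpha$ in Wasserstein distance. The defect has conditional mean zero given the noise state, and this cancellation removes the logarithm.

\paragraph{Related work.}
The Gaussian limit is classical \cite{Pflug}. Expansions of the stationary bias and of smooth expectations are given in \cite{DDB,Feng,Huo,AG}. Gaussian approximations at finite time appear in \cite{Wei,Haque,ZXmart}, and Edgeworth expansions for scalar perpetuities in \cite{BG}. Appendix~\ref{app:related} compares these results with ours and records the sources of the techniques.

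\section{Problem setup and main results}
The symbol $\norm{\cdot}$ denotes the Euclidean norm and the associated operator norm, and $D$ denotes differentiation in the first variable. For $1\le p<\infty$, $W_p$ is the Euclidean Wasserstein distance and $p'$ is the conjugate exponent. The closed $\delta$-neighborhood of a set $B$ is $B^\delta$, and $\norm{\mu-\mu'}_\TV=\sup_B|\mu(B)-\mu'(B)|$. All sets are Borel. Constants $C$ may depend on the model and on the fixed orders and exponents in a statement. They never depend on $\alpha$, on a time index, or on a set $B$.

\paragraph{Markovian noise assumptions.}
The chain has kernel $P$ on a Polish space $\Zspace$ and is uniformly ergodic: for some $C_Z<\infty$ and $\rho\in(0,1)$,
\begin{equation}
\sup_z\norm{P^k(z,\cdot)-\pi}_\TV\le C_Z\rho^k,\qquad k\ge0.
\label{eq:ergodic}
\end{equation}
Given $(X_j,Z_j)_{j\le k}$, the state $Z_{k+1}$ has law $P(Z_k,\cdot)$.

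\paragraph{Drift assumptions.}
The map $G$ is measurable and is differentiable in $x$. For all $x,x',z$,
\begin{equation}
\norm{G(0,z)}\le b,\qquad
\norm{DG(x,z)}\le L,\qquad
\norm{DG(x,z)-DG(x',z)}\le M\norm{x-x'}.
\label{eq:G}
\end{equation}
Stability is required only of the mean field. We assume that there are a norm $|\cdot|_c$ on $\R^d$ and constants $h,m>0$ such that
\begin{equation}
|(I-hDg(x))v|_c\le(1-mh)|v|_c,\qquad x,v\in\R^d.
\label{eq:stable}
\end{equation}
By convexity, \eqref{eq:stable} persists when $h$ is replaced by any $t\in[0,h]$. Thus $g$ has a unique zero $x_\star$, and $|e^{-tH}v|_c\le e^{-mt}|v|_c$ for $t\ge0$. The solution of \eqref{eq:lyapunov} is $\Sigma=\int_0^\infty e^{-tH}\Sigma_Me^{-tH^\top}\dd t$, and we assume
\begin{equation}
\Sigma\succ0.
\label{eq:nondeg}
\end{equation}
This holds whenever $\Sigma_M\succ0$. For the expansion of order $s\ge0$ we use a local condition.
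\begin{itemize}
\item[$(\mathrm C_s)$] On a fixed ball around $x_\star$, the derivatives $D^jG(\cdot,z)$, $1\le j\le s+1$, exist and are bounded and Lipschitz, uniformly in $z$.
\end{itemize}
Condition $(\mathrm C_0)$ is contained in \eqref{eq:G}. In the setting of \cite{Seo}, $G=\nabla f-\xi$ with $\xi$ bounded and centered, $mI\preceq\nabla^2f\preceq LI$, $\nabla^2f$ Lipschitz, and $\Sigma_M\succ0$. Then \eqref{eq:G}--\eqref{eq:nondeg} hold with the Euclidean norm and $h=1/L$.

\begin{theorem}[Edgeworth expansion for the invariant law]
\label{thm:main}
Assume \eqref{eq:ergodic}--\eqref{eq:nondeg} and $(\mathrm C_s)$. There are polynomials $q_1,\dots,q_s$, each independent of $\alpha$ and $s$, that satisfy
\begin{equation}
\deg q_j\le3j,\qquad q_j(-y)=(-1)^jq_j(y),\qquad \int q_j\dd\gamma=0,
\label{eq:q}
\end{equation}
and have the following property. Put
\[
Q_{\alpha,s}=1+\sum_{j=1}^s\alpha^{j/2}q_j,
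\qquad
\gamma_{\alpha,s}=\frac{(Q_{\alpha,s})_+}{\int(Q_{\alpha,s})_+\dd\gamma}\,\gamma .
\]
For each $p\in[1,\infty)$ there are $\alpha_\star>0$ and $C<\infty$ such that, for $0<\alpha\le\alpha_\star$, the chain $(X_k,Z_k)$ has a unique invariant law, and the corresponding law $\mu_\alpha$ of $(X_k-x_\star)/\sqrt\alpha$ satisfies
\begin{align}
W_p(\mu_\alpha,\gamma_{\alpha,s})&\le C\alpha^{(s+1)/2},
\label{eq:main-W}\\
\sup_{B\text{ convex}}\Bigl|\mu_\alpha(B)-\int_BQ_{\alpha,s}\dd\gamma\Bigr|&\le C\alpha^{(s+1)/2}.
\label{eq:main-B}
\end{align}
More generally, if $A\ge1$ and $\gamma((\partial B)^\delta)\le A\delta$ for all $\delta>0$, then the error on $B$ is at most $CA\alpha^{(s+1)/2}$.
\end{theorem}

Since $q_1$ is odd, under $(\mathrm C_1)$ the uncorrected Gaussian law already has error $O(\alpha)$ on symmetric convex sets. This applies to the usual confidence ellipsoids.

To describe $q_1$, assume $(\mathrm C_1)$. For a stationary chain and $\theta\in\R^d$, put $H_k=DG(x_\star,Z_k)$ and $\zeta_k=\ip{\theta}{\xi_k}$. Define the cubic forms
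\begin{align*}
\Lambda(\theta)&=\E\zeta_0^3+3\sum_{k\ge1}\E[\zeta_0^2\zeta_k+\zeta_0\zeta_k^2]
+6\sum_{k,l\ge1}\E[\zeta_0\zeta_k\zeta_{k+l}],\\
\Theta(\theta)&=\Lambda(\theta)-3\ip{\theta}{D^2g(x_\star)[\Sigma\theta,\Sigma\theta]}
-6\sum_{k\in\mathbb Z}\E\bigl[\zeta_0\ip{\theta}{H_k\Sigma\theta}\bigr].
\end{align*}
The three terms of $\Theta$ come from the long-run third cumulant of the noise, the curvature of the drift, and the multiplicative part of the noise. Set
\begin{equation}
\kappa(\theta)=\int_0^\infty\Theta(e^{-tH^\top}\theta)\dd t,
\qquad
\beta=-H^{-1}\Bigl(\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_jg(x_\star)+\sum_{k\ge1}\E[H_k\xi_0]\Bigr).
\label{eq:kappa}
\end{equation}
For a function $r$ with $\int r\dd\gamma=0$, we use the negative Sobolev norm
\[
\norm{r}_{-1,p}=\sup\Bigl\{\int\phi r\dd\gamma:\ \phi\text{ bounded and Lipschitz},\ \norm{\nabla\phi}_{L^{p'}(\gamma)}\le1\Bigr\}.
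\]

\begin{theorem}[Exact constants and matching lower bounds]
\label{thm:exact}
Assume \eqref{eq:ergodic}--\eqref{eq:nondeg}, and let $1\le p<\infty$.
\begin{enumerate}
\item[(a)] Suppose that $(\mathrm C_j)$ holds for some $j\ge1$ and that $q_i=0$ for $1\le i<j$. As $\alpha\downarrow0$,
\[
\frac{W_p(\mu_\alpha,\gamma)}{\alpha^{j/2}}\to\norm{q_j}_{-1,p},
\qquad
\sup_{B\text{ convex}}\frac{|\mu_\alpha(B)-\gamma(B)|}{\alpha^{j/2}}
\to\sup_{B\text{ convex}}\Bigl|\int_Bq_j\dd\gamma\Bigr|.
\]
Both limits are positive unless $q_j=0$.
\item[(b)] Under $(\mathrm C_1)$, with $\varphi$ the Lebesgue density of $\gamma$,
\[
q_1\varphi=-\ip{\beta}{\nabla\varphi}-\tfrac16\kappa(\nabla)\varphi.
\]
Hence both distances in (a) are $O(\alpha)$ if $\beta=0$ and $\kappa\equiv0$. Otherwise both have exact order $\sqrt\alpha$.
\item[(c)] Let $d=1$ and $G(x,z)=x-\xi(z)$, with bounded centered i.i.d.\ noise and $\E\xi_0^3\ne0$. For every $s\ge0$ there is $c_s>0$ such that the left sides of \eqref{eq:main-W} and \eqref{eq:main-B} are at least $c_s\alpha^{(s+1)/2}$ for all small $\alpha$.
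\end{enumerate}
\end{theorem}

In dimension one, with $N_0$ standard normal, the first constant is
\begin{equation}
\lim_{\alpha\downarrow0}\frac{W_p(\mu_\alpha,\gamma)}{\sqrt\alpha}
=\Bigl(\E\Bigl|\beta+\frac{\kappa(1)}{6\Sigma}(N_0^2-1)\Bigr|^p\Bigr)^{1/p}.
\label{eq:scalar}
\end{equation}
Consider the four-state example of \cite{Seo}, in which $g(x)=x$ and $\xi_k=\eta_k(3-\eta_{k-1})/2$ for independent uniform signs $\eta_k$. Here $\Sigma=5/4$ and $\beta=0$. The only nonzero moment in $\Lambda$ is $\E[\xi_0\xi_1^2]=-9/4$, so $\kappa(1)=-9/4$. Therefore
\[
\frac{W_1(\mu_\alpha,\gamma)}{\sqrt\alpha}\to\frac{6}{5\sqrt{2\pi e}}\approx0.290,
\qquad
\frac{W_2(\mu_\alpha,\gamma)}{\sqrt\alpha}\to\frac{3\sqrt2}{10}.
\]
The sine test function in \cite{Seo} gives the asymptotic lower bound $\frac38e^{-5/8}\approx0.201$ for the first ratio.

\section{An almost invariant density and stationary transfer}
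Translate so that $x_\star=0$, and put $\eps=\sqrt\alpha\le1$. The scaled iterate $Y_k=X_k/\eps$ obeys
\[
Y_{k+1}=T_{Z_k}(Y_k),\qquad T_z(y)=y-\eps G(\eps y,z).
\]
If $\alpha L\le1/2$, then $T_z$ differs from the identity by a $\frac12$-Lipschitz $C^1$ map, so it is a $C^1$ diffeomorphism of $\R^d$.

Let $\nu=\gamma\otimes\pi$, and write $\norm{\cdot}_p$ for the norm of $L^p(\nu)$. For a function $v(y,z)$, let $\gamma v$ and $\pi v$ be its averages over $y$ and over $z$. We say that $v=O(\eps^a)$ \emph{in every $L^p$} if, for each $p<\infty$, $\norm{v}_p\le C\eps^a$ for all $\eps$ below a threshold that may depend on $p$.

Let $P^*$ be the time-reversed kernel, which is the adjoint of $P$ with respect to $\pi$. Both act on the variable $z$. Let $(S_\eps v)(\cdot,z)$ be the $\gamma$-density of the image of $v(\cdot,z)\gamma$ under $T_z$. If $(Y_0,Z_0)$ has $\nu$-density $v$, then $(Y_1,Z_1)$ has $\nu$-density
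\[
\cK v=P^*S_\eps v.
\]
Finally, let $\cP$ be the space of polynomials in $y$ with coefficients in $\bigcap_{p<\infty}L^p(\pi)$.

Theorem~\ref{thm:main} rests on two propositions, proved in Appendices~\ref{app:density} and~\ref{app:contract}.

\begin{proposition}[Almost invariant density]
\label{prop:density}
Under the assumptions of Theorem~\ref{thm:main}, there are polynomials $q_j$ satisfying \eqref{eq:q} and functions $u_1,\dots,u_{s+2}\in\cP$, all independent of $\eps$, such that $u=1+\sum_{j=1}^{s+2}\eps^ju_j$ satisfies
\[
\gamma u=1,\qquad \pi u=Q_{\alpha,s},\qquad
\cK u-u=O(\eps^{s+3})\ \text{ in every }L^p.
\]
Moreover, for each $p<\infty$ and all small $\eps$, $\norm{\cK v}_p\le C\norm{v}_{2p}$ for every $v$.
\end{proposition}

\begin{proposition}[Contraction along a common noise path]
\label{prop:contract}
Put $c=m/4$. There is $K<\infty$ such that, for each $p<\infty$ and all small $\alpha$, two scaled trajectories started at $y,y'$ and driven by the same chain started at $z$ satisfy
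\begin{equation}
\bigl(\E_z\norm{Y_k-Y'_k}^p\bigr)^{1/p}
\le Ce^{-c\alpha k}\norm{y-y'}(1+\norm{y}+\norm{y'})^K
\label{eq:contract}
\end{equation}
for all $k,y,y',z$. The joint chain has a unique invariant law, and it converges weakly to this law from every initial law with $Z$-marginal $\pi$.
\end{proposition}

We also need to make $u$ positive and to turn a density error into a transport cost. The next two lemmas are proved in Appendix~\ref{app:transport}.

\begin{lemma}[Positive modification]
\label{lem:positive}
Suppose that $\gamma v=1$ and $v-1=O(\eps)$ in every $L^p$. For fixed $\eta\in(0,1]$, put
\[
w=1+\frac{v-1}{\eta},\qquad v^{[\eta]}=1-\eta+\eta\,\frac{w_+}{\gamma w_+}.
\]
Then $v^{[\eta]}\ge1-\eta$, $\gamma v^{[\eta]}=1$, and $v^{[\eta]}-v=O(\eps^N)$ in every $L^p$ for every $N\ge1$.
\end{lemma}

In this notation, $\gamma_{\alpha,s}=Q_{\alpha,s}^{[1]}\gamma$.

\begin{lemma}[Transport cost of a density perturbation]
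\label{lem:transport}
Let $1<p<\infty$, and let $v,v'\in L^p(\gamma)$ be probability densities with $v\ge a>0$. Then
\[
W_p(v\gamma,v'\gamma)\le p\,a^{-1/p'}\norm{v-v'}_{-1,p}\le Ca^{-1/p'}\norm{v-v'}_{L^p(\gamma)},
\]
where $C$ depends only on $p$ and $\Sigma$. If also $v'\ge a$, the factor $p$ in the first inequality can be omitted.
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}
Fix $s$ and $p$. We use the preceding results for finitely many exponents and take $\alpha$ below all the corresponding thresholds.

\paragraph{Step 1: choose the initial law.}
Let $\tilde u=u^{[1/2]}$ and $r=\cK\tilde u-\tilde u$. Both $\tilde u\nu$ and $(\cK\tilde u)\nu$ are probability measures with $Z$-marginal $\pi$. Since $r=(\cK u-u)+(\cK-I)(\tilde u-u)$, Proposition~\ref{prop:density} and Lemma~\ref{lem:positive} give
\begin{equation}
\tilde u\ge\tfrac12,\qquad \gamma r=0,\qquad \norm{r}_{2p}\le C\eps^{s+3}.
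\label{eq:defect}
\end{equation}
Let $\mu^{(k)}$ be the law of $Y_k$ when $(Y_0,Z_0)\sim\tilde u\nu$. The $\gamma$-density of $\mu^{(0)}$ is $\pi\tilde u\ge1/2$. By Lemma~\ref{lem:positive}, it differs from both $Q_{\alpha,s}$ and $Q^{[1]}_{\alpha,s}$ by $O(\eps^{s+1})$ in every $L^p$. Lemma~\ref{lem:transport}, with exponent $2p$, then yields
\begin{equation}
W_p(\mu^{(0)},\gamma_{\alpha,s})
+\sup_B\Bigl|\mu^{(0)}(B)-\int_BQ_{\alpha,s}\dd\gamma\Bigr|\le C\eps^{s+1}.
\label{eq:initial}
\end{equation}

\paragraph{Step 2: sum the defects in Wasserstein distance.}
For $\pi$-almost every $z$, apply Lemma~\ref{lem:transport} with exponent $2p$ to $\tilde u(\cdot,z)$ and $(\cK\tilde u)(\cdot,z)$. Optimal couplings can be selected measurably in $z$ \cite[Corollary~5.22]{Villani}. Integrating over $z$ produces a triple $(Y_0,Y'_0,Z_0)$ with
\[
(Y_0,Z_0)\sim\tilde u\nu,\qquad (Y'_0,Z_0)\sim(\cK\tilde u)\nu,\qquad
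\bigl(\E\norm{Y_0-Y_0'}^{2p}\bigr)^{1/(2p)}\le C\eps^{s+3}.
\]
The two densities are bounded in $L^2(\nu)$, so each moment of $Y_0$ and $Y_0'$ is bounded uniformly in $\eps$. Drive both trajectories by the same chain. Then $Y_k\sim\mu^{(k)}$ and $Y_k'\sim\mu^{(k+1)}$. By \eqref{eq:contract} and the Cauchy--Schwarz inequality,
\[
W_p(\mu^{(k)},\mu^{(k+1)})\le Ce^{-c\alpha k}\eps^{s+3}.
\]
The laws $\mu^{(k)}$ converge weakly to $\mu_\alpha$, and $W_p$ is weakly lower semicontinuous. Summing the geometric series gives
\begin{equation}
W_p(\mu^{(k)},\mu_\alpha)\le Ce^{-c\alpha k}\eps^{s+1},\qquad k\ge0.
\label{eq:tail}
\end{equation}
The case $k=0$ and \eqref{eq:initial} prove \eqref{eq:main-W}.

\paragraph{Step 3: control the intermediate laws in total variation.}
Let $U_0,U_0'\sim\gamma$ be independent of each other and of a stationary chain $(Z_k)$. Let $U_k,U_k'$ be the scaled trajectories that this chain drives from these points. By the definition of $r$, for every set $B$,
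\begin{equation}
\mu^{(k+1)}(B)-\mu^{(k)}(B)=\E[r(U_0,Z_0)\ind_B(U_k)].
\label{eq:increment}
\end{equation}
The right side is at most $\norm{r}_1\le C\eps\alpha$ in absolute value. Since $\norm{\tilde u-1}_1\le C\eps$,
\begin{equation}
\norm{\mu^{(k)}-\gamma}_\TV\le C\eps(1+\alpha k).
\label{eq:TV}
\end{equation}
Also, $\nu\le2\tilde u\nu$, so the law of $U_k$ is at most $2\mu^{(k)}$.

\paragraph{Step 4: use the cancellation in the defect.}
Let $A\ge1$, and suppose that
\begin{equation}
\gamma((\partial B)^\delta)\le A(\delta+\eps)\qquad\text{for all }\delta>0.
\label{eq:boundary}
\end{equation}
The variable $U_0$ is independent of $(Z_0,U_k')$, and $\gamma r=0$. Hence $\E[r(U_0,Z_0)\ind_B(U_k')]=0$. Subtracting this from \eqref{eq:increment} gives
\[
|\mu^{(k+1)}(B)-\mu^{(k)}(B)|
\le\norm{r}_2\,\Pp\bigl(\ind_B(U_k)\ne\ind_B(U_k')\bigr)^{1/2}.
\]
If the two indicators differ, the segment from $U_k$ to $U_k'$ meets $\partial B$. Moreover, $\E\norm{U_k-U_k'}\le Ce^{-c\alpha k}$ by \eqref{eq:contract}. With $\delta=e^{-c\alpha k/2}$, Markov's inequality and Step~3 give
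\begin{align*}
\Pp\bigl(\ind_B(U_k)\ne\ind_B(U_k')\bigr)
&\le\Pp(\norm{U_k-U'_k}>\delta)+2\mu^{(k)}((\partial B)^\delta)\\
&\le CA\bigl(e^{-c\alpha k/2}+\eps(1+\alpha k)\bigr).
\end{align*}
Choose
\[
n=\Bigl\lceil\frac{(s+1)\log(1/\eps)}{c\alpha}\Bigr\rceil .
\]
Summing over $k<n$, and using that $\eps^{1/2}(1+\log(1/\eps))^{3/2}$ is bounded, we obtain
\begin{equation}
|\mu^{(n)}(B)-\mu^{(0)}(B)|
\le C\sqrt A\,\eps^{s+3}\Bigl(\frac1\alpha+n\sqrt{\eps(1+\alpha n)}\Bigr)
\le C\sqrt A\,\eps^{s+1}.
\label{eq:sets}
\end{equation}

\paragraph{Step 5: transfer the set estimate to stationarity.}
Suppose now that $\gamma((\partial B)^\delta)\le A\delta$ for all $\delta>0$. Put $\delta_0=\eps^{s+1}$ and $B_0=(\partial B)^{\delta_0}$. By \eqref{eq:tail}, $W_1(\mu^{(n)},\mu_\alpha)\le C\delta_0^2$. An optimal coupling and Markov's inequality therefore give
\begin{equation}
|\mu_\alpha(B)-\mu^{(n)}(B)|\le C\delta_0+\mu^{(n)}(B_0).
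\label{eq:last}
\end{equation}
Since $(\partial B_0)^\delta\subset(\partial B)^{\delta+\delta_0}$ and $\delta_0\le\eps$, the set $B_0$ satisfies \eqref{eq:boundary}. Apply \eqref{eq:sets} to $B_0$, and use the pointwise bound $\pi\tilde u\le2+|\pi\tilde u-1|^{s+1}$. This yields
\[
\mu^{(n)}(B_0)\le\mu^{(0)}(B_0)+C\sqrt A\,\delta_0
\le2\gamma(B_0)+C\sqrt A\,\delta_0\le CA\delta_0.
\]
Together with \eqref{eq:initial}, \eqref{eq:sets} for $B$, and \eqref{eq:last}, this bounds the error on $B$ by $CA\eps^{s+1}$.

Finally, for a nondegenerate Gaussian law there is $A=A(d,\Sigma)$ such that $\gamma((\partial B)^\delta)\le A\delta$ for all convex $B$ and all $\delta>0$ \cite[Section~3]{BR}. This proves \eqref{eq:main-B}. \qed

\begin{thebibliography}{99}\small
\bibitem{AG} S.~Allmeier and N.~Gast. Computing the bias of constant-step stochastic approximation with Markovian noise. \emph{NeurIPS}, 2024.
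\bibitem{BR} R.~N. Bhattacharya and R.~Ranga Rao. \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.
\bibitem{BG} J.~Blanchet and P.~Glynn. Approximations for the distribution of perpetuities with small discount rates. Manuscript, 2018.
\bibitem{Bobkov} S.~G. Bobkov. Berry--Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. \emph{Probab. Theory Related Fields} 170, 2018.
\bibitem{DF} A.~Debussche and E.~Faou. Weak backward error analysis for SDEs. \emph{SIAM J. Numer. Anal.} 50, 2012.
\bibitem{Diaconis} P.~Diaconis and D.~Freedman. Iterated random functions. \emph{SIAM Rev.} 41, 1999.
\bibitem{DDB} A.~Dieuleveut, A.~Durmus, and F.~Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.} 48, 2020.
\bibitem{Evans} L.~C. Evans. \emph{Partial Differential Equations}, 2nd ed. AMS, 2010.
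\bibitem{Feng} Y.~Feng, T.~Gao, L.~Li, J.-G. Liu, and Y.~Lu. Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. \emph{Commun. Math. Sci.} 18, 2020.
\bibitem{Gerber} H.~U. Gerber. The discounted central limit theorem and its Berry--Esseen analogue. \emph{Ann. Math. Statist.} 42, 1971.
\bibitem{HMS} M.~Hairer, J.~C. Mattingly, and M.~Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields} 149, 2011.
\bibitem{Haque} S.~U. Haque, Z.~Wang, Z.~Zhang, and S.~T. Maguluri. How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906, 2026.
\bibitem{Huo} D.~Huo, Y.~Zhang, Y.~Chen, and Q.~Xie. The collusion of memory and nonlinearity in stochastic approximation with constant stepsize. \emph{NeurIPS}, 2024.
\bibitem{JWZ} M.~Jirak, W.~B. Wu, and O.~Zhao. Sharp connections between Berry--Esseen characteristics and Edgeworth expansions for stationary processes. \emph{Trans. Amer. Math. Soc.} 374, 2021.
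\bibitem{KY} R.~Z. Khasminskii and G.~Yin. On averaging principles: an asymptotic expansion approach. \emph{SIAM J. Math. Anal.} 35, 2004.
\bibitem{KMH} V.~Konakov, E.~Mammen, and L.~Huang. Local limit theorems and strong approximations for Robbins--Monro procedures. arXiv:2304.10673, 2023.
\bibitem{Ledoux} M.~Ledoux. On optimal matching of Gaussian samples. \emph{Zap. Nauchn. Sem. POMI} 457, 2017.
\bibitem{Peyre} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24, 2018.
\bibitem{Pflug} G.~Ch. Pflug. Stochastic minimization with constant step-size: asymptotic laws. \emph{SIAM J. Control Optim.} 24, 1986.
\bibitem{Pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Lecture Notes in Math.} 1206, Springer, 1986.
\bibitem{Rio} E.~Rio. Asymptotic constants for minimal distance in the central limit theorem. \emph{Electron. Commun. Probab.} 16, 2011.
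\bibitem{Seo} J.~Seo. Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144, 2026.
\bibitem{TT} D.~Talay and L.~Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.} 8, 1990.
\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{Wang} Z.~Wang, Y.~Wang, I.~Narang, F.~Wang, Y.~Wang, and S.~T. Maguluri. Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960, 2026.
\bibitem{Wei} Z.~Wei, J.~Li, Z.~Lou, and W.~B. Wu. Gaussian approximation and concentration of constant learning-rate stochastic gradient descent. \emph{NeurIPS}, 2025.
\bibitem{ZXmart} Y.~Zhang and Q.~Xie. Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480, 2026.
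\bibitem{ZXsteady} Y.~Zhang and Q.~Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.
\end{thebibliography}

\appendix

\section{Connections with earlier approximation results}
\label{app:related}
The closest results are the stationary bounds of Seo \cite{Seo} and of Zhang and Xie \cite{ZXsteady}. They correspond to \eqref{eq:main-W} with $s=0$ and with $p=1$ and $p=2$, respectively. The theorem of \cite{ZXsteady} allows updates that are not differentiable away from $x_\star$, which we do not cover. Zhang and Xie \cite{ZXmart} also prove sharp Gaussian bounds in $W_p$, $p\ge2$, for weighted martingale sums and for decreasing stepsizes. Wei et al.\ \cite{Wei} give Gaussian bounds on convex sets for SGD with independent data, and Haque et al.\ \cite{Haque} give finite-time upper and lower bounds in $W_1$. The approximating law is Gaussian in all these results. To our knowledge, the cases $s\ge1$ of Theorem~\ref{thm:main}, the bound \eqref{eq:main-B} for nonlinear Markovian recursions even at $s=0$, and the constants in Theorem~\ref{thm:exact} are new. We do not track the dependence of $C$ and $\alpha_\star$ on $d$, $p$, or $s$. The vector $\beta$ is the known leading bias coefficient \cite{DDB,Huo,AG}.

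For scalar affine recursions the stationary variable is a discounted sum. Gerber \cite{Gerber} proved a Berry--Esseen bound for such sums, and Blanchet and Glynn \cite{BG} developed Edgeworth expansions for perpetuities with small discount rates. Jirak, Wu, and Zhao \cite{JWZ} showed that certain linear statistics admit Edgeworth expansions without smoothness conditions on the noise. For ordinary independent sums, asymptotic constants and expansions in transport distance are studied by Rio \cite{Rio} and Bobkov \cite{Bobkov}. Local limit theorems for Robbins--Monro procedures are proved in \cite{KMH}.

Several ingredients of our proof are borrowed. Starting from a candidate law and dividing its defect by the contraction gap is the strategy of \cite{Seo}, where the candidate is $\gamma\otimes\pi$ and the defect is measured over a long block. Constructing a density order by order is standard in averaging theory \cite{KY} and in the weak error analysis of numerical schemes \cite{TT,DF}. Weighting a distance by a Lyapunov function follows \cite{HMS}. Lemma~\ref{lem:transport} is a small variant of inequalities of Peyre \cite{Peyre} and Ledoux \cite{Ledoux}, and we follow Ledoux's proof. What we add is a one-step $L^p$ estimate for the joint density, and its transfer to Wasserstein distances and to sets without any smoothing by the noise.

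\section{Consequences of uniform ergodicity}
For a bounded function $F$ with values in a Euclidean space, \eqref{eq:ergodic} gives
\begin{equation}
\norm{P^kF-\pi F}_\infty\le2C_Z\rho^k\norm{F}_\infty.
\label{eq:mix}
\end{equation}
Since $\xi$ is bounded and centered, the series defining $\Sigma_M$, $\Lambda$, $\Theta$, and $\beta$ converge absolutely. For the double series in $\Lambda$, apply \eqref{eq:mix} twice.

If $\pi F=0$, then $|\E_z\ip{F(Z_i)}{F(Z_j)}|\le2C_Z\rho^{|i-j|}\norm{F}_\infty^2$. Summing over $i,j<\ell$ gives
\begin{equation}
\sup_z\E_z\Bigl\lVert\frac1\ell\sum_{k<\ell}F(Z_k)\Bigr\rVert\le C\ell^{-1/2}\norm{F}_\infty.
\label{eq:lln}
\end{equation}

The reversed chain need not be uniformly ergodic, so we solve its Poisson equation in $L^p$. By \eqref{eq:mix} and duality, $P^{*k}-\pi$ has norm at most $2C_Z\rho^k$ on $L^1(\pi)$. Its norm on $L^\infty(\pi)$ is at most $2$. The Riesz--Thorin theorem bounds its norm on $L^p(\pi)$ by $2(C_Z\rho^k)^{1/p}$. Define
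\[
R=\sum_{k\ge1}(P^k-\pi),\qquad R^*=\sum_{k\ge1}(P^{*k}-\pi).
\]
Then $R$ preserves bounded functions, and its adjoint $R^*$ is bounded on $L^p(\pi)$ for every $1\le p<\infty$. In particular, $R^*$ acts on $\cP$ coefficient by coefficient, and
\begin{equation}
(I-P^*)R^*=P^*-\pi,\qquad \pi R^*=0.
\label{eq:poisson}
\end{equation}

\section{Construction of the almost invariant density}
\label{app:density}
We prove Proposition~\ref{prop:density} by expanding $S_\eps$ and then solving $\cK u=u$ one power of $\eps$ at a time.

\subsection{Expansion of one update}
For $1\le j\le s+2$, put
\[
a_j(y,z)=-\frac{1}{(j-1)!}D^{j-1}G(0,z)[y,\dots,y].
\]
This is a homogeneous polynomial of degree $j-1$ in $y$ with bounded coefficients. In particular, $a_1=\xi(z)$ and $a_2=-DG(0,z)y$.

By $(\mathrm C_s)$, $DG(x,z)$ differs from its Taylor polynomial of degree $s$ by at most $C\norm{x}^{s+1}$ near the origin. The same bound holds away from the origin because $DG$ is bounded. Integrating it along a segment gives the corresponding bound for $G$. Uniformly in $y$ and $z$, we obtain
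\begin{equation}
\begin{aligned}
T_z(y)&=y+\sum_{j=1}^{s+2}\eps^ja_j(y,z)+O(\eps^{s+3}\norm{y}^{s+2}),\\
DT_z(y)&=I+\sum_{j=2}^{s+2}\eps^jDa_j(y,z)+O(\eps^{s+3}\norm{y}^{s+1}).
\end{aligned}
\label{eq:T}
\end{equation}
For a polynomial $\phi$ and $1\le j\le s+2$, the coefficient of $\eps^j$ in $\phi(T_z(y))$ is therefore
\[
\sL_j\phi=\sum_{l=1}^j\frac1{l!}\sum_{\substack{i_1+\dots+i_l=j\\ i_1,\dots,i_l\ge1}}D^l\phi\,[a_{i_1},\dots,a_{i_l}].
\]
For fixed $z$, let $\sS_j$ be the formal adjoint of $\sL_j$ in $L^2(\gamma)$. It is computed from $\partial_i^*=(\Sigma^{-1}y)_i-\partial_i$. A derivative of order $l$ in $\sL_j$ has a homogeneous coefficient of degree $j-l$. Hence $\sS_j$ maps $\cP$ into itself, raises degrees by at most $j$, and multiplies parity by $(-1)^j$. Since $\sL_j1=0$ and $\pi\xi=0$,
\begin{equation}
\gamma\sS_jv=0\quad(v\in\cP),
\qquad
\pi\sS_1q=0\quad\text{if $q$ does not depend on $z$}.
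\label{eq:centered}
\end{equation}

\begin{lemma}[Expansion of the change of variables]
\label{lem:change}
For each $v\in\cP$,
\[
S_\eps v=v+\sum_{j=1}^{s+2}\eps^j\sS_jv+O(\eps^{s+3})\quad\text{in every }L^p.
\]
For each $p<\infty$ and all small $\eps$, $\norm{S_\eps v}_p\le C\norm{v}_{2p}$ for every $v\in L^{2p}(\nu)$.
\end{lemma}

\begin{proof}
The operators $S_\eps$ and $\sS_j$ commute with multiplication by functions of $z$. For the first claim it is thus enough to treat a monomial $v(y)$, with a remainder bound uniform in $z$. Let $\Psi=T_z^{-1}(y)$. Then
\begin{equation}
(S_\eps v)(y,z)=\frac{v(\Psi)\,e^{\lambda}}{\det DT_z(\Psi)},
\qquad
\lambda=\tfrac12\bigl(y^\top\Sigma^{-1}y-\Psi^\top\Sigma^{-1}\Psi\bigr).
\label{eq:cov}
\end{equation}
Call a function of $(\eps,y,z)$ \emph{regular to order $i$} if it equals
\[
\sum_{j=0}^i\eps^jf_j(y,z)+O\bigl(\eps^{i+1}(1+\norm{y})^C\bigr)
\]
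uniformly in $y,z$, where the $f_j$ are polynomials in $y$ with bounded measurable coefficients. Sums and products preserve this property.

The identity $\Psi=y+\eps G(\eps\Psi,z)$ gives $\norm{\Psi-y}\le C\eps(1+\norm{y})$, so $\Psi$ is regular to order $0$. By \eqref{eq:T},
\[
\Psi=y-\sum_{j=1}^{s+2}\eps^ja_j(\Psi,z)+O\bigl(\eps^{s+3}(1+\norm{y})^{s+2}\bigr).
\]
If $\Psi$ is regular to order $i<s+2$, the right side is regular to order $i+1$. Thus $\Psi$ is regular to order $s+2$. So are $v(\Psi)$, $\lambda$, and, by \eqref{eq:T}, $\det DT_z(\Psi)$. The determinant is $1+O(\eps^2)$ uniformly, so a finite geometric series shows that its reciprocal is regular to the same order. Finally, $|\lambda|\le C\eps(1+\norm{y})^2$ and
\[
\Bigl|e^\lambda-\sum_{j=0}^{s+2}\frac{\lambda^j}{j!}\Bigr|\le|\lambda|^{s+3}e^{|\lambda|}.
\]
Substitution in \eqref{eq:cov} gives polynomials $v_j$ with bounded coefficients such that
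\[
\Bigl|S_\eps v-\sum_{j=0}^{s+2}\eps^jv_j\Bigr|
\le C\eps^{s+3}(1+\norm{y})^Ce^{C\eps(1+\norm{y})^2}.
\]
For fixed $p$ and small $\eps$, the right side has $L^p(\gamma)$ norm $O(\eps^{s+3})$.

To identify the $v_j$, fix $z$ and a polynomial $\phi$, and compare powers of $\eps$ in
\[
\int\phi\,S_\eps v\dd\gamma=\int(\phi\circ T_z)\,v\dd\gamma.
\]
The polynomials $v_0-v$ and $v_j-\sS_jv$ are orthogonal to every $\phi$, so they vanish.

For the second claim, fix $z$ and write $S_\eps v=(v\circ T_z^{-1})S_\eps1$. The Cauchy--Schwarz inequality gives
\[
\int|S_\eps v|^p\dd\gamma
\le\Bigl(\int|v\circ T_z^{-1}|^{2p}S_\eps1\dd\gamma\Bigr)^{1/2}
\Bigl(\int(S_\eps1)^{2p-1}\dd\gamma\Bigr)^{1/2}.
\]
The first integral on the right equals $\int|v|^{2p}\dd\gamma$. The second is bounded uniformly in $z$ by the expansion of $S_\eps1$. Integrating over $z$ completes the proof.
\end{proof}

\subsection{The Ornstein--Uhlenbeck operator on polynomials}
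For a polynomial $\phi(y)$, the definitions give
\[
\pi(\sL_1R\sL_1+\sL_2)\phi
=\sum_{k\ge1}\E D^2\phi[\xi_0,\xi_k]+\tfrac12\E D^2\phi[\xi_0,\xi_0]-\ip{Hy}{\nabla\phi}
=\cL\phi,
\]
where $\cL\phi=\frac12\tr(\Sigma_M\nabla^2\phi)-\ip{Hy}{\nabla\phi}$. Take adjoints in $L^2(\nu)$. For a polynomial $q(y)$, Gaussian integration by parts and \eqref{eq:lyapunov} yield
\begin{equation}
\pi(\sS_1R^*\sS_1+\sS_2)q=\cL^*q
=\tfrac12\tr(\Sigma_M\nabla^2q)-\ip{\widetilde Hy}{\nabla q},
\qquad \widetilde H=\Sigma H^\top\Sigma^{-1}.
\label{eq:Lstar}
\end{equation}
On homogeneous polynomials of a given positive degree, the first-order part of $\cL^*$ generates the semigroup $q\mapsto q(e^{-t\widetilde H}\cdot)$. This semigroup tends to zero, so its generator is injective. By considering the top-degree part of $q$, we see that $\cL^*q=0$ only for constant $q$.

Let $\mathcal V_n$ be the space of polynomials in $y$ with degree at most $3n$, parity $(-1)^n$, and $\gamma$-mean zero. The operator $\cL^*$ maps this finite-dimensional space into itself and is injective on it. It is therefore a bijection of $\mathcal V_n$.

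\subsection{The corrector recursion}
Set $u_0=1$. For $1\le n\le s+2$, define successively
\begin{equation}
F_n=\sum_{j=1}^n\sS_ju_{n-j},\qquad u_n=q_n+R^*F_n.
\label{eq:recursion}
\end{equation}
For $n=s+1$ and $n=s+2$, the term $q_n$ in \eqref{eq:recursion} is omitted. For $n\le s$, $q_n\in\mathcal V_n$ is the solution of $\cL^*q_n=-e_n$, where
\begin{equation}
e_n=\pi\Bigl[(\sS_1R^*\sS_1+\sS_2)R^*F_n
+\sum_{i=0}^{n-1}(\sS_1R^*\sS_{n+1-i}+\sS_{n+2-i})u_i\Bigr].
\label{eq:en}
\end{equation}
To see that this is well defined, suppose that $u_i\in\cP$ has degree at most $3i$ and parity $(-1)^i$ for all $i<n$. Then $F_n$ has degree at most $3n-2$ and parity $(-1)^n$. The $i$th summand in \eqref{eq:en} has the same parity and has degree at most $n+2+2i\le3n$. Also, $\gamma e_n=0$ by \eqref{eq:centered}. Thus $e_n\in\mathcal V_n$, the polynomial $q_n$ exists uniquely, and $u_n$ has the required degree and parity. The recursion shows that $q_n$ is the same for all $s\ge n$.

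We next check that $\pi F_n=0$ for $1\le n\le s+2$. We have $\pi F_1=0$ by \eqref{eq:centered}, and $\pi F_2=\cL^*1=0$. For $1\le n\le s$, \eqref{eq:centered} gives $\pi\sS_1u_{n+1}=\pi\sS_1R^*F_{n+1}$. Expanding $F_{n+1}$ and then $u_n$, we find
\[
\pi F_{n+2}
=\pi\Bigl[(\sS_1R^*\sS_1+\sS_2)u_n+\sum_{i=0}^{n-1}(\sS_1R^*\sS_{n+1-i}+\sS_{n+2-i})u_i\Bigr]
=\cL^*q_n+e_n=0.
\]
It follows from \eqref{eq:poisson} that $u_n=P^*(u_n+F_n)$. Since $P^*$ is a contraction on $L^p(\nu)$, Lemma~\ref{lem:change} gives
\[
\cK u=1+\sum_{n=1}^{s+2}\eps^nP^*(u_n+F_n)+O(\eps^{s+3})=u+O(\eps^{s+3})
\]
in every $L^p$, as well as the bound $\norm{\cK v}_p\le C\norm{v}_{2p}$. Finally, \eqref{eq:centered} gives $\gamma u=1$, and $\pi R^*=0$ gives $\pi u=Q_{\alpha,s}$. This proves Proposition~\ref{prop:density}. \qed

\section{Contraction and construction of the invariant law}
\label{app:contract}
This appendix proves Proposition~\ref{prop:contract}. With additive noise, each update is a contraction in $|\cdot|_c$ and \eqref{eq:contract} is immediate. In general a single update may expand distances, so we average over blocks of a fixed length.

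\subsection{A weighted distance with negative drift}
Let $X_k,X_k'$ be unscaled trajectories started at $x\ne x'$ and driven by the same chain. Choose $L_0$ such that $|G(x,z)|_c\le L_0(1+|x|_c)$ and $|DG(x,z)v|_c\le L_0|v|_c$ for all $x,v,z$. Put
\[
K=\frac{2(L_0+m)}m,\qquad
\Delta_k=X_k-X_k',\qquad
V_k=1+|X_k|_c+|X'_k|_c,\qquad
\Phi_k=|\Delta_k|_cV_k^K.
\]
In one update, $|\Delta_k|_c$ and $V_k$ change by relative amounts of at most $2\alpha L_0$. Hence, for small $\alpha$,
\begin{equation}
|\log\Phi_{k+1}-\log\Phi_k|\le C\alpha.
\label{eq:logstep}
\end{equation}

Take an integer $\ell$ with $t=\alpha\ell\le\min\{h,1\}$. The constants in the next estimates do not depend on $\ell$. For $k\le\ell$, Gronwall's inequality gives
\[
|X_k-x|_c+|X_k'-x'|_c\le CtV_0,\qquad |\Delta_k-\Delta_0|_c\le Ct|\Delta_0|_c.
\]
Replace $G(X_k,Z_k)$ by $G(x,Z_k)$ within the block, and apply \eqref{eq:lln} to $G(x,\cdot)-g(x)$. This gives
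\[
\E_z|X_\ell-(x-tg(x))|_c\le Ct(\ell^{-1/2}+t)V_0,
\]
and the same bound holds for $X'_\ell$. By \eqref{eq:stable}, $|x-tg(x)|_c\le(1-mt)|x|_c$. Using $\log w\le w-1$, we get
\begin{equation}
\E_z\log\frac{V_\ell}{V_0}\le-mt\Bigl(1-\frac1{V_0}\Bigr)+Ct(\ell^{-1/2}+t).
\label{eq:V}
\end{equation}

Next, $\Delta_{k+1}=(I-\alpha J(X_k,X_k',Z_k))\Delta_k$, where
\[
J(x,x',z)=\int_0^1DG(x'+\tau(x-x'),z)\dd\tau.
\]
The matrix $J$ is bounded and is Lipschitz in $(x,x')$. Its mean $\bar J=\pi J(x,x',\cdot)$ satisfies $|(I-t\bar J)v|_c\le(1-mt)|v|_c$. Freezing $X_k$, $X_k'$, and $\Delta_k$ within the block and applying \eqref{eq:lln} gives
\[
\E_z|\Delta_\ell-(I-t\bar J)\Delta_0|_c\le Ct(\ell^{-1/2}+tV_0)|\Delta_0|_c.
\]
We also have the pathwise bound $|\Delta_\ell|_c\le e^{L_0t}|\Delta_0|_c$. Therefore
\begin{equation}
\E_z\log\frac{|\Delta_\ell|_c}{|\Delta_0|_c}
\le\min\bigl\{-mt+Ct(\ell^{-1/2}+tV_0),\ L_0t\bigr\}.
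\label{eq:Delta}
\end{equation}

Add $K$ times \eqref{eq:V} to \eqref{eq:Delta}. If $V_0\le2$, use the first term in the minimum. If $V_0>2$, use the second term and $L_0-Km/2=-m$. In both cases,
\[
\E_z\log(\Phi_\ell/\Phi_0)\le-mt+Ct(\ell^{-1/2}+t).
\]
Fix $\ell$ large and then take $\alpha$ small, so that the right side is at most $-mt/2$. By \eqref{eq:logstep}, $|\log(\Phi_\ell/\Phi_0)|\le Ct$. Since $e^w\le1+w+w^2$ for $|w|\le1$, for $\alpha$ below a threshold depending on $p$ we have
\[
\E_z(\Phi_\ell/\Phi_0)^p\le1-pmt/2+Cp^2t^2\le e^{-pmt/4}.
\]
This bound is uniform in $x,x',z$. Iterate it by the Markov property, and use \eqref{eq:logstep} on the last incomplete block. As $V_k\ge1$,
\begin{equation}
\bigl(\E_z\norm{X_k-X_k'}^p\bigr)^{1/p}\le Ce^{-c\alpha k}\norm{x-x'}(1+\norm{x}+\norm{x'})^K.
\label{eq:unscaled}
\end{equation}
Taking $x=\eps y$ and $x'=\eps y'$ proves \eqref{eq:contract}.

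\subsection{Existence and uniqueness}
We use backward iteration \cite{Diaconis}. Take a two-sided stationary chain, and let $X_0^{(N)}$ be the value at time $0$ of the trajectory started at the origin at time $-N$. At time $-N$, the trajectory started one step earlier is at $\alpha\xi(Z_{-N-1})$, which is bounded. Thus \eqref{eq:unscaled} gives
\[
\E\norm{X_0^{(N+1)}-X_0^{(N)}}\le Ce^{-c\alpha N},
\]
and $X_0^{(N)}$ converges almost surely to a function of $(Z_j)_{j<0}$. The time shifts of this limit solve \eqref{eq:sgd}, by continuity of $G(\cdot,z)$. They define an invariant law with $Z$-marginal $\pi$.

Given any initial law with $Z$-marginal $\pi$, couple it to this invariant law so that the noise states coincide, and use one noise path for both. Conditionally on the initial triple, \eqref{eq:unscaled} shows that the difference of the iterates tends to zero in probability. This proves weak convergence. By \eqref{eq:ergodic}, every invariant law has $Z$-marginal $\pi$, and uniqueness follows. \qed

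\section{Positivity and transport estimates}
\label{app:transport}

\begin{proof}[Proof of Lemma~\ref{lem:positive}]
We have $\gamma w=1$, so $\gamma w_+=1+\gamma w_-\ge1$. The lower bound and the normalization follow from the definition. Since $v=1-\eta+\eta w$,
\[
v^{[\eta]}-v=\eta\,\frac{w_--w\,\gamma w_-}{1+\gamma w_-}.
\]
Where $w<0$ we have $|w-1|>1$. Hence $w_-\le|w-1|^N=\eta^{-N}|v-1|^N$ for every $N\ge1$. The inequalities of Jensen and H\"older now give
\[
\norm{v^{[\eta]}-v}_p\le(1+\norm{w}_{2p})\norm{w_-}_{2p}\le C\eps^N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
The Gaussian Poincar\'e inequality states that $\norm{\phi-\gamma\phi}_{L^{p'}(\gamma)}\le C\norm{\nabla\phi}_{L^{p'}(\gamma)}$ for $1\le p'<\infty$ \cite{Pisier}. Together with H\"older's inequality, it gives the second bound.

For the first, let $\phi$ be bounded and Lipschitz, and put
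\[
\phi_0=\phi,\qquad \phi_t(x)=\inf_y\Bigl\{\phi(y)+\frac{\norm{x-y}^p}{p\,t^{p-1}}\Bigr\}.
\]
This Hopf--Lax function is bounded, is Lipschitz in $(t,x)$, and satisfies $\partial_t\phi_t=-\norm{\nabla\phi_t}^{p'}/p'$ almost everywhere \cite[Section~3.3]{Evans}. Kantorovich duality \cite[Theorem~5.10]{Villani} reads
\[
\frac1pW_p(v\gamma,v'\gamma)^p=\sup_\phi\Bigl\{\int\phi_1v'\dd\gamma-\int\phi_0v\dd\gamma\Bigr\}.
\]
Put $v_t=(1-t)^pv+(1-(1-t)^p)v'$, so that $v_t\ge a(1-t)^p$. Write $\sigma=\norm{v-v'}_{-1,p}$ and $n_t=(1-t)^{p-1}\norm{\nabla\phi_t}_{L^{p'}(\gamma)}$. Since $(p-1)p'=p$, for almost every $t\in(0,1)$,
\[
\frac{\mathrm d}{\mathrm dt}\int\phi_tv_t\dd\gamma
\le-\frac a{p'}n_t^{p'}+p\sigma n_t
\le\frac1p\bigl(p\,a^{-1/p'}\sigma\bigr)^p,
\]
where the last step is Young's inequality. Integration over $t$ proves the first bound.

If also $v'\ge a$, take $v_t=(1-t)v+tv'\ge a$ and $n_t=\norm{\nabla\phi_t}_{L^{p'}(\gamma)}$. The same calculation then has $\sigma$ in place of $p\sigma$.
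\end{proof}

\section{Exact constants and matching lower bounds}
This appendix proves the three parts of Theorem~\ref{thm:exact} in order.

\subsection{The leading constant}
Apply Theorem~\ref{thm:main} with $s=j$. With $t=\eps^j$, we have $Q_{\alpha,j}=1+tq_j$, and the limit for convex sets follows from \eqref{eq:main-B}.

Fix $\eta\in(0,1)$ and let $v=Q_{\alpha,j}^{[\eta]}$. Lemmas~\ref{lem:positive} and~\ref{lem:transport} and the bound \eqref{eq:main-W} give
\[
W_p(\mu_\alpha,\gamma)=W_p(v\gamma,\gamma)+o(t),
\qquad
\norm{v-1}_{-1,p}=t\norm{q_j}_{-1,p}+o(t).
\]
For $p=1$ we used $W_1\le W_2$ and $\norm{\cdot}_{-1,1}\le\norm{\cdot}_{-1,2}$ to bound the errors. In that case duality gives $W_1(v\gamma,\gamma)=\norm{v-1}_{-1,1}$, and the claim follows.

Let $p>1$. Both $v$ and $1$ are at least $1-\eta$, so the last assertion of Lemma~\ref{lem:transport} gives
\[
\limsup_{\alpha\downarrow0}t^{-1}W_p(\mu_\alpha,\gamma)\le(1-\eta)^{-1/p'}\norm{q_j}_{-1,p}.
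\]
Letting $\eta\downarrow0$ proves the upper bound.

For the lower bound, let $(U,U')$ be a $W_p$-optimal coupling of $\gamma$ and $v\gamma$. Let $\phi$ be bounded, with bounded first and second derivatives. Its first-order Taylor remainder is at most $C_\phi\norm{U'-U}^{\min(p,2)}$. By H\"older's inequality and the upper bound,
\[
t\int\phi q_j\dd\gamma+o(t)=\E[\phi(U')-\phi(U)]
\le\norm{\nabla\phi}_{L^{p'}(\gamma)}W_p(v\gamma,\gamma)+O(t^{\min(p,2)}).
\]
Divide by $t$ and let $\alpha\downarrow0$. Mollification and dominated convergence show that such $\phi$ suffice in the definition of $\norm{q_j}_{-1,p}$. This proves the lower bound.

If $q_j\ne0$, it has a strict sign on some ball. That ball, and a bump function supported in it, show that both limits are positive. This proves (a).

\subsection{The first polynomial}
For $n=1$, equation \eqref{eq:en} reads
\[
e_1=\pi[\sS_3+\sS_1R^*\sS_2+\sS_2R^*\sS_1+\sS_1R^*\sS_1R^*\sS_1]1.
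\]
Test $\cL^*q_1=-e_1$ against $\psi(y)=e^{\ip{\theta}{y}}$. Integration by parts gives
\begin{equation}
\int q_1\,\cL\psi\dd\gamma=-\int\cM\psi\dd\gamma,
\qquad
\cM=\pi[\sL_3+\sL_2R\sL_1+\sL_1R\sL_2+\sL_1R\sL_1R\sL_1].
\label{eq:tested}
\end{equation}
Write $\omega_k=\ip{\theta}{H_ky}$. The four terms of $\cM\psi/\psi$ are, in order,
\begin{align*}
&\E\bigl[\tfrac16\zeta_0^3-\zeta_0\omega_0\bigr]-\tfrac12\ip{\theta}{D^2g(0)[y,y]},
&&\sum_{k\ge1}\E\bigl[(\tfrac12\zeta_0^2-\omega_0)\zeta_k\bigr],\\
&\sum_{k\ge1}\E\bigl[\zeta_0(\tfrac12\zeta_k^2-\omega_k)-\ip{\theta}{H_k\xi_0}\bigr],
&&\sum_{k,l\ge1}\E[\zeta_0\zeta_k\zeta_{k+l}].
\end{align*}
By stationarity, their sum is
\[
\tfrac16\Lambda(\theta)-\sum_{k\in\mathbb Z}\E[\zeta_0\omega_k]
-\tfrac12\ip{\theta}{D^2g(0)[y,y]}-\sum_{k\ge1}\ip{\theta}{\E[H_k\xi_0]}.
\]
The measure $e^{-\theta^\top\Sigma\theta/2}\psi\gamma$ is $\cN(\Sigma\theta,\Sigma)$. Averaging the last display under it gives
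\[
e^{-\theta^\top\Sigma\theta/2}\int\cM\psi\dd\gamma=\tfrac16\Theta(\theta)+\ip{\theta}{H\beta}.
\]

Define the polynomial $\chi(\theta)=e^{-\theta^\top\Sigma\theta/2}\int q_1\psi\dd\gamma$, which vanishes at $0$. We have $\cL\psi=(\frac12\theta^\top\Sigma_M\theta-\ip{H^\top\theta}{y})\psi$ and $y\psi=\nabla_\theta\psi$. Using \eqref{eq:lyapunov}, we find that the left side of \eqref{eq:tested} equals $-\ip{H^\top\theta}{\nabla\chi(\theta)}e^{\theta^\top\Sigma\theta/2}$. Thus
\[
\ip{H^\top\theta}{\nabla\chi(\theta)}=\tfrac16\Theta(\theta)+\ip{H^\top\theta}{\beta}.
\]
Integration along $t\mapsto e^{-tH^\top}\theta$ gives $\chi(\theta)=\ip{\theta}{\beta}+\kappa(\theta)/6$, with $\kappa$ as in \eqref{eq:kappa}. Inverting the Laplace transform proves the formula in (b).

In particular, $q_1=0$ exactly when $\beta=0$ and $\kappa\equiv0$. In that case Theorem~\ref{thm:main} with $s=1$ gives the bound $O(\alpha)$. Otherwise part (a) applies with $j=1$.

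When $d=1$, the formula says that $q_1\varphi=-(w\varphi)'$, where
\[
w(y)=\beta+\frac{\kappa(1)}{6\Sigma}\Bigl(\frac{y^2}{\Sigma}-1\Bigr).
\]
Hence $\int\phi q_1\dd\gamma=\int\phi'w\dd\gamma$. Here $\phi'$ can be any bounded measurable function with compact support. Therefore $\norm{q_1}_{-1,p}=\norm{w}_{L^p(\gamma)}$, which is \eqref{eq:scalar}.

\subsection{Optimality at every order}
In the model of part (c), $(\mathrm C_s)$ holds for all $s$, and $\mu_\alpha$ is the law of $\eps\sum_{i\ge0}(1-\alpha)^i\xi_i$. Let $k_n$ be the $n$th cumulant of $\xi_0$. Then $\Sigma=k_2/2$, and for $n\ge2$ the $n$th cumulant of $\mu_\alpha$ is
\[
\frac{k_n\eps^n}{1-(1-\alpha)^n}=\frac{k_n}{n}\eps^{n-2}\bigl(1+O(\eps^2)\bigr).
\]
Consider the power series of $\log\int e^{\theta y-\Sigma\theta^2/2}\mu_\alpha(\dd y)$. Its cubic coefficient is $k_3\eps/18+O(\eps^3)$, and for every $n\ne3$ its coefficient of $\theta^n$ is $o(\eps^{n/3})$.

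Let $\mathrm{He}_n(y)$ be the coefficient of $\theta^n$ in $e^{\theta y-\Sigma\theta^2/2}$. This Hermite polynomial is orthogonal in $L^2(\gamma)$ to all polynomials of lower degree. Exponentiating the series gives
\[
\int\mathrm{He}_{3j}\dd\mu_\alpha=\frac1{j!}\Bigl(\frac{k_3}{18}\Bigr)^j\eps^j+o(\eps^j).
\]
On the other hand, apply \eqref{eq:main-W} with $s=j$ and $p=3j$. H\"older's inequality, Lemma~\ref{lem:positive}, and the degree bounds in \eqref{eq:q} give
\[
\int\mathrm{He}_{3j}\dd\mu_\alpha=\eps^j\int\mathrm{He}_{3j}\,q_j\dd\gamma+O(\eps^{j+1}).
\]
Since $k_3\ne0$, it follows that $q_j\ne0$ for every $j\ge1$.

Finally, fix $s$ and apply Theorem~\ref{thm:main} at order $s+1$. If $\phi$ is a bounded $1$-Lipschitz function or the indicator of an interval, then
\[
\int\phi\dd\mu_\alpha-\int\phi\,Q_{\alpha,s}\dd\gamma
=\eps^{s+1}\int\phi\,q_{s+1}\dd\gamma+O(\eps^{s+2}).
\]
By Lemma~\ref{lem:positive}, the same holds with $\gamma_{\alpha,s}$ in place of $Q_{\alpha,s}\gamma$. Each of the two classes contains a $\phi$ for which the leading coefficient is nonzero. Since $W_p\ge W_1$, this proves (c). \qed

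\end{document}
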